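# A SHORT PROOF OF THE COVERAGE THEOREM FOR SEQUENTIAL DENSITY BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Martinsek (1995) showed that the Bickel–Rosenblatt confidence band for a density keeps its asymptotic level when sampling continues until the half-width is at most $\varepsilon$. This note gives a short proof under their assumptions on the density and the kernel, for all bandwidths $n^{-\delta}$ with $1/5<\delta<1/2$. The fixed-sample limit theorem is taken as given, as in their paper. The passage to the stopping time uses only Bernstein's inequality for binomial variables. The rule is not allowed to stop when the computed half-width is zero or negative. This proviso is absent from the original statement, and we show that the conclusion can fail without it.

*AMS subject classifications.* Primary 62L12; secondary 62G07, 62G20.

*Key words and phrases.* Kernel estimate, sequential confidence band, random sample size, Bernstein's inequality.

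## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are independent observations from a continuous density $f$, and consider the kernel estimate

$$
\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad h_n=n^{-\delta},\quad \tfrac15<\delta<\tfrac12. \tag{1.1}
$$

Sequential fixed-width intervals for a single value of $f$ were studied by Carroll (1976) and Stute (1983). For bands over an interval, Martinsek (1993) gave a two-stage procedure and Xu and Martinsek (1995) a fully sequential one. Our purpose is to simplify the proof that the latter has the right asymptotic coverage.

We take the interval to be $[0,1]$ and work under the conditions of Xu and Martinsek:

- **(A.1)** The kernel $K$ is a bounded symmetric density with $\int u^2K(u)\,du<\infty$. Either (i) it has support $[-A,A]$ and is absolutely continuous there, or (ii) it is absolutely continuous on $\mathbb R$ and $K'\in L^1\cap L^2$.
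- **(A.2)** The density $f$ is continuous and bounded, and $\inf_{[0,1]}f>0$.
- **(A.3)** The derivative $f''$ exists and is bounded on $[0,1]$.
- **(A.4)** $\int_{|u|\ge3}|u|^{3/2}(\log\log|u|)^{1/2}\{|K'(u)|+K(u)\}\,du<\infty$.
- **(A.5)** No boundary point of the support of $f$ lies in $[0,1]$.

As usual for the $O(h_n^2)$ bias bound, which their proof also uses, boundedness of $f$ refers to the whole line and derivatives at $0$ and $1$ are two-sided.

Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and put

$$
\kappa=\int K^2,\qquad \ell_n=(2\delta\log n)^{1/2},\qquad M_n=(nh_n)^{1/2}\big\|(\hat f_n-f)/\sqrt f\,\big\|.
$$

The band rests on the following result for nonrandom sample sizes. We quote it in the form that Xu and Martinsek take as their starting point.

**THE BICKEL–ROSENBLATT THEOREM** [Bickel and Rosenblatt (1973)]. *Under* (A.1)–(A.5), *for every real $z$,*

$$
P\{\ell_n(\kappa^{-1/2}M_n-d_n)<z\}\to\exp(-2e^{-z}),\qquad d_n=\ell_n+\frac{\beta_0+\beta_1\log\log n}{\ell_n}. \tag{1.2}
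$$

If (A.1)(i) holds with $K(A)>0$, then $\beta_0=\log\{K^2(A)(\delta/\pi)^{1/2}/\kappa\}$ and $\beta_1=1/2$. Otherwise $\beta_0=\log\{(2\pi)^{-1}(\int K'^2/\kappa)^{1/2}\}$, presumed finite, and $\beta_1=0$. The values of these constants play no part below.

Fix $0<\alpha<1$, define $z_\alpha$ by $\exp(-2e^{-z_\alpha})=1-\alpha$, and let $c_n=d_n+z_\alpha/\ell_n$ for $n\ge2$. The event that the variable-width band covers $f$ at time $n$ is

$$
B_n=\Big\{|\hat f_n(x)-f(x)|\le c_n\Big(\frac{\kappa\hat f_n(x)}{nh_n}\Big)^{1/2}\ \text{ for all }0\le x\le1\Big\}. \tag{1.3}
$$

Sampling ends when the largest half-width has fallen to $\varepsilon$:

$$
T_\varepsilon=\inf\{n\ge2:\ 0<W_n\le\varepsilon\},\qquad W_n=c_n\Big(\frac{\kappa\|\hat f_n\|}{nh_n}\Big)^{1/2}. \tag{1.4}
$$

We exclude $n=1$ because $c_1$ is undefined. The condition $W_n>0$ does not appear in the rule as printed by Xu and Martinsek. It changes nothing if $W_n>0$ a.s. for all $n$. In other cases it prevents a stop at, say, $n=2$ merely because no observation has yet fallen near $[0,1]$. Section 4 shows that such stops invalidate the conclusion.

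**THEOREM 1.** *Assume* (A.1)–(A.5), *let $h_n=n^{-\delta}$ with $1/5<\delta<1/2$, and define $T_\varepsilon$ by* (1.4). *Then*

$$
\lim_{\varepsilon\to0}P(B_{T_\varepsilon})=1-\alpha \tag{1.5}
$$

*and*

$$
\liminf_{\varepsilon\to0}P\{\|\hat f_{T_\varepsilon}-f\|\le\varepsilon\}\ge1-\alpha. \tag{1.6}
$$

The theorem of Anscombe (1952) does not apply, because the statistic in (1.2) is not stable over windows of length proportional to $n$. Xu and Martinsek prove stability over windows of length $o(n/\log^2n)$, using the Komlós–Major–Tusnády approximation and the modulus of continuity of Brownian motion. They then place $T_\varepsilon$ in such a window through three successive expansions in $\log\varepsilon^{-1}$. Theirs is the only proof of the theorem that we know. Censored and truncated data are treated by Martinsek and Xu (1996) and Sun and Zhou (1998), whose texts we have not been able to consult.

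We keep the plan of comparing $T_\varepsilon$ with a nonrandom time, but simplify both halves.

First, we never expand that time. We define it implicitly, by replacing $\hat f_n$ with $f$ in the stopping rule, and it then approximates $T_\varepsilon$ with polynomially small relative error. Essentially the same time occurs in the proof of Lemma 5 of Xu and Martinsek, where it is used only to first order.

Second, one bound on the numbers of observations in intervals gives both the rate of convergence of $\hat f_n$ and the stability of $M_n$. No Gaussian process is needed, and the two cases of (A.1) are handled together.

Sections 2 and 3 contain the proof. Section 4, which the proof does not use, examines the rule as originally printed.

## 2. Some lemmas

Lemma 1 bounds the counts. Lemma 2 transfers the bound to the kernel estimate, and Corollary 1 records the consequences we need. Lemma 3 locates $T_\varepsilon$. The hypotheses of Theorem 1 are in force throughout. The letter $C$ denotes constants depending only on $f$, $K$ and $\delta$. In almost sure statements, the meaning of "large" and the $O$ terms may depend on the sample path.

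Let $p(I)=P(X_1\in I)$ and

$$
N_{j,k}(I)=\sum_{j<i\le k}\{1(X_i\in I)-p(I)\}.
$$

The first lemma is a standard type of estimate. See Stute (1982) for sharp results on intervals and Portier (2026) for general classes. We prove the version we need.

**LEMMA 1.** *With probability one, for all large $n$, all $0\le j\le k\le n$ and all intervals $I$,*

$$
|N_{j,k}(I)|\le C\Big\{\sqrt{(k-j)p(I)\log n}+\log n\Big\}. \tag{2.1}
$$

**PROOF.** Bernstein's inequality states that a binomial variable $S$ with mean $v$ satisfies

$$
P\{|S-v|>\sqrt{2vr}+r\}\le2e^{-r},\qquad r>0
$$

[see Boucheron, Lugosi and Massart (2013), Section 2.8]. Cut the line into $n$ intervals of probability $1/n$, called cells. There are at most $n^2$ unions of consecutive cells and at most $n^2$ pairs $j<k$. Take $r=6\log n$. Since $\sum 2n^4n^{-6}<\infty$, the Borel–Cantelli lemma gives (2.1) for all such unions.

Any interval $I$ lies between two such unions $I^-\subset I\subset I^+$, with $I^-$ possibly empty and $(k-j)p(I^+\setminus I^-)\le2$. Hence

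$$
N_{j,k}(I^-)-2\le N_{j,k}(I)\le N_{j,k}(I^+)+2,
$$

and (2.1) follows for $I$ with a larger $C$. □

Next we write $K$ as a signed mixture of uniform kernels. This is the familiar integration by parts of Nadaraya (1965); see also Jiang (2017) for kernel bounds derived from counts.

**LEMMA 2.** *Let $D_n=nh_n(\hat f_n-f)$ and $D_0=0$. With probability one, for all large $n$ and all $0\le m\le n$,*

$$
\|D_n-D_m\|\le C\Big\{\sqrt{(n-m)h_n\log n}+\log n+nh_n^3\Big\}. \tag{2.2}
$$

**PROOF.** Let $\mu(dt)=-K'(t)\,dt$ on $(0,\infty)$, with an added atom of mass $K(A)$ at $A$ in case (A.1)(i). By (A.1) and (A.4),

$$
K(u)=\int1(|u|\le t)\,\mu(dt),\qquad \int(1+\sqrt t\,)\,|\mu|(dt)<\infty .
$$

Thus, for $x\in[0,1]$ and $I_n=I_n(x,t)=[x-th_n,x+th_n]$,

$$
D_n(x)-ED_n(x)=\int N_{0,n}(I_n)\,\mu(dt).
$$

For $1\le m\le n$ we have $I_n\subset I_m$, and so

$$
N_{0,n}(I_n)-N_{0,m}(I_m)=N_{m,n}(I_n)-N_{0,m}(I_m\setminus I_n). \tag{2.3}
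$$

The set $I_m\setminus I_n$ consists of two intervals of length $t(h_m-h_n)$. Since $mh_m\le nh_n$,

$$
m(h_m-h_n)\le(n-m)h_n.
$$

As $f$ is bounded, the right side of (2.3) therefore involves three centered interval counts, each with expected count at most $Ct(n-m)h_n$. By Lemma 1 its absolute value is at most

$$
C\Big\{\sqrt{t(n-m)h_n\log n}+\log n\Big\},
$$

simultaneously for all $x$, $t$ and $m$. For $m=0$ the same bound applies directly to $N_{0,n}(I_n)$. Integration against $|\mu|$ proves (2.2) for the centered functions $D_n-ED_n$.

It remains to bound the means. Taylor's theorem gives

$$
|f(y)-f(x)-(y-x)f'(x)|\le C(y-x)^2,\qquad x\in[0,1],\ y\in\mathbb R.
$$

(For $y\notin[0,1]$, expand first about the nearer endpoint, using boundedness of $f$ when $y$ is far from it.) Since $K$ is symmetric with finite second moment, $\|E\hat f_k-f\|\le Ch_k^2$. Hence $\|ED_k\|\le Ck^{1-3\delta}\le C(1+nh_n^3)$ for $1\le k\le n$. □

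**COROLLARY 1.** *Let $\eta=\min\{1/4,(5\delta-1)/2\}>0$. With probability one,*

$$
M_n=O(\sqrt{\log n}),\qquad \|\hat f_n-f\|=O(n^{-1/4}), \tag{2.4}
$$

*and, for all large $m$ and all $n\ge m$,*

$$
|M_n-M_m|\le C\Big\{\sqrt{(1-m/n)\log n}+n^{-\eta}\Big\}. \tag{2.5}
$$

**PROOF.** Divide (2.2) by $(nh_n)^{1/2}=n^{(1-\delta)/2}$. Because $(1-\delta)/2>1/4$, the result is at most the right side of (2.5). The case $m=0$ gives $M_n\le C\sqrt{\log n}$ for large $n$, and hence (2.4). For (2.5), use

$$
|M_n-M_m|\le\frac{C\|D_n-D_m\|}{(nh_n)^{1/2}}+\big\{1-(m/n)^{(1-\delta)/2}\big\}M_m,
$$

where the factor in braces is at most $1-m/n\le\sqrt{1-m/n}$. □

The last lemma uses the device of Chow and Robbins (1965), which compares the stopping criterion at times $T_\varepsilon$ and $T_\varepsilon-1$.

**LEMMA 3.** *There are nonrandom integers $m_\varepsilon\to\infty$ such that, with probability one,*

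$$
T_\varepsilon/m_\varepsilon=1+O(m_\varepsilon^{-1/4})\qquad\text{as }\varepsilon\to0. \tag{2.6}
$$

**PROOF.** Extend the formula for $c_n$ to a function $c(s)$ of real $s\ge2$. Then

$$
c(s)\to\infty,\qquad sc'(s)\to0\qquad\text{as }s\to\infty. \tag{2.7}
$$

Put $w(s)=c(s)(\kappa\|f\|s^{\delta-1})^{1/2}$. By (2.7), $sw'(s)/w(s)\to-(1-\delta)/2\in(-1,-\frac14)$. So there is an $s_0$ such that

$$
\frac14\log\frac ts\le\log\frac{w(s)}{w(t)}\le\log\frac ts,\qquad s_0\le s\le t. \tag{2.8}
$$

In particular, $w$ decreases to zero on $[s_0,\infty)$. For small $\varepsilon$, let $s_\varepsilon\ge s_0$ solve $w(s_\varepsilon)=\varepsilon$, and set $m_\varepsilon=\lceil s_\varepsilon\rceil$.

By (2.4), almost surely,

$$
W_n=w(n)\{1+O(n^{-1/4})\}. \tag{2.9}
$$

Thus $W_n$ is eventually positive and tends to zero, so $T=T_\varepsilon$ is finite. Also $T\to\infty$, because for each $k$ the positive values among $W_2,\ldots,W_k$ all exceed $\varepsilon$ once $\varepsilon$ is small. Consequently

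$$
W_T\le\varepsilon<W_{T-1}\qquad\text{for all small }\varepsilon.
$$

By (2.8) and (2.9), both $W_T$ and $W_{T-1}$ equal $w(T)\{1+O(T^{-1/4})\}$, and therefore so does $\varepsilon=w(s_\varepsilon)$. Applying (2.8) again,

$$
|\log(T/s_\varepsilon)|\le4\,|\log\{w(T)/w(s_\varepsilon)\}|=O(T^{-1/4}).
$$

This shows first that $T/s_\varepsilon\to1$, and then (2.6). □

## 3. Proof of the theorem

**PROOF OF THEOREM 1.** Write $T=T_\varepsilon$ and $m=m_\varepsilon$. Let

$$
\hat M_n=(nh_n)^{1/2}\big\|(\hat f_n-f)/\hat f_n^{1/2}\big\|,
$$

with $\hat M_n=\infty$ if $\hat f_n$ has a zero in $[0,1]$. Then $B_n=\{\kappa^{-1/2}\hat M_n\le c_n\}$. By Lemma 3, together with (2.4), (2.5) and (2.7) respectively, we have almost surely

$$
\begin{aligned}
\hat M_T-M_T&=O(m^{-1/4}\sqrt{\log m}),\\
M_T-M_m&=O(m^{-1/8}\sqrt{\log m}+m^{-\eta}),\\
c_T-c_m&=O(m^{-1/4}).
\end{aligned}
$$

Since $\ell_m=O(\sqrt{\log m})$, it follows that

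$$
R_\varepsilon=\ell_m\{\kappa^{-1/2}(\hat M_T-M_m)-(c_T-c_m)\}\to0\quad\text{a.s.}
$$

Now put $Y_n=\ell_n(\kappa^{-1/2}M_n-c_n)$, so that $B_T=\{Y_m+R_\varepsilon\le0\}$. As $m$ is nonrandom, (1.2) shows that $Y_m$ has a continuous limiting distribution function, equal to $1-\alpha$ at zero. Hence

$$
P\big(B_T\,\triangle\,\{Y_m\le0\}\big)\le P(|Y_m|\le|R_\varepsilon|)\to0, \tag{3.1}
$$

which proves (1.5). On $B_T$ we have $\|\hat f_T-f\|\le W_T\le\varepsilon$, which proves (1.6). □

## 4. Early stopping

Let $T_\varepsilon^*=\inf\{n\ge2:W_n\le\varepsilon\}$ be the rule without the positivity condition.

Consider one of the settings simulated by Xu and Martinsek: standard normal data, the uniform kernel on $[-\frac12,\frac12]$, $\delta=0.21$ and $\alpha=0.1$. Both $X_1$ and $X_2$ fall outside $[-h_2/2,\,1+h_2/2]$ with probability

$$
\{\Phi(-h_2/2)+1-\Phi(1+h_2/2)\}^2\approx0.167,
$$

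where $\Phi$ is the standard normal distribution function. On this event $\hat f_2$ vanishes on $[0,1]$, so $T_\varepsilon^*=2$ for every $\varepsilon$. Both bands then miss $f$ when $\varepsilon<0.24$. Their coverage probabilities stay below $0.84$, so (1.5) and (1.6) are both false for $T_\varepsilon^*$.

The general loss can be computed exactly. The restriction on $c_n$ below excludes at most countably many values of $\alpha$.

**PROPOSITION 1.** *Assume the conditions of Theorem* 1 *and that $c_n\ne0$ for all $n\ge2$. Let $G=\{W_n>0\text{ for all }n\ge2\}$. Then*

$$
\lim_{\varepsilon\to0}P(B_{T_\varepsilon^*})=(1-\alpha)P(G).
$$

**PROOF.** On $G$ we have $T_\varepsilon^*=T_\varepsilon$. Off $G$, for all small $\varepsilon$, the time $T_\varepsilon^*$ is the first $n$ with $W_n\le0$. At that time either $c_n<0$ or $\|\hat f_n\|=0$, so $B_n$ fails. By (3.1) it therefore suffices to prove

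$$
P(G\cap\{Y_n\le0\})\to(1-\alpha)P(G). \tag{4.1}
$$

We use the mixing argument of Rényi (1958). Fix $k$ and let $G_k=\{W_2>0,\ldots,W_k>0\}$. Deleting the first $k$ summands in (1.1) changes $Y_n$ by at most $Ck\ell_n(nh_n)^{-1/2}\to0$ and makes it independent of $G_k$. Since the limit law of $Y_n$ is continuous, (4.1) holds with $G_k$ in place of $G$. Finally, $P(G_k\setminus G)\to0$ as $k\to\infty$. □

In the setting of Proposition 1, then, (1.5) holds for the printed rule if and only if $P(G)=1$. In that case $T_\varepsilon^*=T_\varepsilon$ a.s., and Theorem 1 is exactly the original statement.

## REFERENCES

ANSCOMBE, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600–607.

BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

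CARROLL, R. J. (1976). On sequential density estimation. *Z. Wahrsch. Verw. Gebiete* **36** 137–151.

CHOW, Y. S. and ROBBINS, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* **36** 457–462.

JIANG, H. (2017). Uniform convergence rates for kernel density estimation. In *Proc. 34th International Conference on Machine Learning*.

MARTINSEK, A. T. (1993). Fixed width confidence bands for density functions. *Sequential Anal.* **12** 169–177.

MARTINSEK, A. T. and XU, Y. (1996). Fixed width confidence bands for densities under censoring. *Statist. Probab. Lett.* **30** 257–264.

NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

PORTIER, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

RÉNYI, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* **9** 215–228.

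STUTE, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

STUTE, W. (1983). Sequential fixed-width confidence intervals for a nonparametric density function. *Z. Wahrsch. Verw. Gebiete* **62** 113–123.

SUN, L. and ZHOU, Y. (1998). Sequential confidence bands for densities under truncated and censored data. *Statist. Probab. Lett.* **40** 31–41.

XU, Y. and MARTINSEK, A. T. (1995). Sequential confidence bands for densities. *Ann. Statist.* **23** 2218–2240.
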